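# VARIABLE PROJECTION, THE GAUSS-NEWTON CONVERGENCE RATE, AND THE DISTANCE TO MODELS OF LOWER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osborne showed that, for a fixed separable regression model of full rank with normal errors, the convergence multiplier of the variable projection Gauss-Newton algorithm tends to zero as the number $n$ of observations grows. A finite sample form of this theorem is proved here, giving a rate and a limit law under weaker conditions on the errors. The main results dispense with uniform conditioning in two classes of models with a fixed number $p$ of terms and normal errors of variance $\sigma^2$. The first consists of sums of a one parameter analytic kernel, under a linear independence condition and with parameters in a fixed disc. The true terms may coalesce or fade as $n$ grows. The multiplier at the least squares estimate tends to zero in probability if and only if $\sqrt n\,\theta_n/\sigma\to\infty$, where $\theta_n$ is the least singular value of a $p\times p$ moment matrix, and its exact order is then $\sigma/(\sqrt n\,\theta_n)$. The second consists of equally spaced samples of exponential sums with unrestricted exponents. If the distance $s$ from the signal to the sums of lower order exceeds a constant multiple of $\sigma$, then the multiplier at the local estimate has exact order $\sigma/s$, uniformly in $n$, the exponents, and the amplitudes. All results hold also for Kaufman's modification.

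**Key words.** separable least squares, variable projection, Kaufman's modification, rate of convergence, exponential fitting, Hankel matrices, large data sets

**AMS subject classifications.** 62J02, 65K05, 47B35

## 1. Introduction.

When the residual does not vanish, the Gauss-Newton algorithm generally converges only linearly. Its value in data fitting therefore depends on the convergence multiplier being small. This multiplier is studied here for the separable problem

$$y=\bar\mu+\varepsilon\in\mathbb R^n,\qquad \bar\mu=\Phi(\bar\beta)\bar\alpha,\qquad \bar\alpha\in\mathbb R^m,\quad\bar\beta\in\mathbb R^p .$$

Let $T(\beta)=\Phi\Phi^+$ be the orthogonal projection onto the range of $\Phi(\beta)$, and let $P=I-T$. The variable projection method of Golub and Pereyra [6] minimizes

$$F(\beta)=\tfrac12\|f(\beta)\|^2,\qquad f=Py,$$

using the differentiation formula

$$\partial P=-P(\partial\Phi)\Phi^+-\big(P(\partial\Phi)\Phi^+\big)^T. \tag{1.1}$$

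Split the Jacobian $J$ of $f$ into the orthogonal parts $K=PJ$ and $L=TJ$. The iteration is $\beta_{i+1}=Q(\beta_i)$, where

$$Q(\beta)=\beta-H^{-1}\nabla F .$$

The choice $H=J^TJ$ gives the reduced Gauss-Newton (RGN) algorithm, and $H=K^TK=J^TJ-L^TL$ gives Kaufman's modification [9]. Put $W=I-H^{-1}\nabla^2F$. At a stationary point $\hat\beta$ we have $Q'=W$, and the *multiplier* $\varpi$ is the spectral radius of $W(\hat\beta)$. It is unchanged by a smooth change of parameters. Every statement below applies to both choices of $H$.

The main theorem of Osborne [11, Theorem 3.6] is that $W(\bar\beta)\to0$ almost surely as $n\to\infty$, from which $\varpi\to0$ follows by consistency. The errors are normal, the true parameters are fixed, and the limiting information matrix is nonsingular. The order $n^{-1/2}$ is suggested in [11, Remark 3.7]. In practice the rank assumption is often close to failing, because one term is weak or several are nearly equal. The theorem then does not say how much data is enough. It is strengthened here in three ways.

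1. *General separable models.* A finite sample expansion of $\varpi$ holds under a local regularity condition (Theorem 2.3). For a fixed smooth model of full rank it gives Osborne's conclusion with a rate, under a moment condition which allows dependent errors. It also gives a limit law for independent, identically distributed errors (Corollary 2.4).
2. *Kernel sums.* Consider signals $\sum_{j=1}^p\alpha_j\phi(t,z_j)$ and their confluent limits. Here $\phi$ is analytic in $z$ with linearly independent derivatives, and the $z_j$ lie in a fixed disc. For normal errors, the rank assumption on the true parameters is replaced by a condition which is necessary and sufficient for $\varpi\to0$ in probability (Theorem 4.2).
3. *Exponential fitting.* For equally spaced data and normal errors, $\varpi$ has exact order $\sigma/s$ once $s/\sigma$ exceeds a constant. Here $s$ is the distance from $\bar\mu$ to the exponential sums of lower order. The constants depend only on $p$ and the confidence level (Theorem 4.3).

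Large sample stability of Gauss-Newton goes back to Jennrich [7], and the interpretation of the multiplier as a normal curvature is due to Wedin; see [13]. Reduced and unreduced iterations are compared in [14], [15], and Chen et al. [3] give deterministic local bounds for both choices of $H$. Recent work has quantified the basin of convexity. Michelena, Ferreira Da Costa, and Picheral [10] bound it through the least eigenvalue of the Hessian and the derivatives of $\Phi$. Kalra, Ferreira Da Costa, and Lee [8] treat spike deconvolution under a separation condition involving the ratio of the amplitudes. The estimates in items 2 and 3 are two sided, and require neither separation nor a bound on that ratio.

Several ingredients are borrowed. Recurrence coefficients are used as parameters, as in modified Prony methods [12]. The description of the tangent space by the squared recurrence is found in Zvonarev and Golyandina [16]. Lower order approximations come from the theorem of Adamjan, Arov, and Krein [1]. The principal new step, Lemma 3.2, is an instance of Demmel's principle relating conditioning to the distance from degeneracy [4]. Its analogue for unstructured matrices of fixed rank is known [5].

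Section 2 contains the general analysis. Section 3 identifies the relevant scale for models defined by recurrences, and Section 4 treats the two applications. An example and the limits of the results are discussed in Section 5. Lemma 3.2 is proved in the Appendix.

Norms are Euclidean or spectral unless marked. The letters $c,C$ denote positive constants which may change between occurrences, and $\asymp$ denotes equality up to such constants. *Normal errors* means $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$.

## 2. Finite sample convergence rate analysis.

The part usually played by $\sqrt n$ is given to a general scale $s$.

DEFINITION 2.1. Let $B\ge1$, $s>0$, and $g(\beta)=P(\beta)\bar\mu/s$. The model is *$(B,s)$-regular* if the following hold after an invertible affine change of parameters taking $\bar\beta$ to $0$. On $\|\beta\|\le1/B$ the matrix $\Phi$ has rank $m$ and is of class $C^{p+3}$, and

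$$\|\partial^\nu P\|\le B,\qquad\|\partial^\nu g\|\le B,\qquad|\nu|\le p+3 .$$

Also, the Jacobian $G$ of $g$ at $0$ satisfies $G^TG=I$.

Both algorithms are affine invariant, so these coordinates are used from now on. As $g=Pg$ and $g(0)=0$, we have $G=P(0)G$. Thus $\Pi=P(0)-GG^T$ is an orthogonal projection. With $e=\varepsilon/s$, define the symmetric $p\times p$ matrix $S$ and the number $\eta$ by

$$S_{jk}=e^T\Pi\,\partial_j\partial_kg(0),\qquad
\eta=\max_{|\nu|\le3}\ \sup_{\|\beta\|\le1/B}\big(|e^T\partial^\nu g|+\|(\partial^\nu T)e\|\big).$$

The errors are measured by

$$\sigma_q=\sup_{\|v\|=1}\|v^T\varepsilon\|_{L^q},\qquad q\ge2 .$$

Normal errors have $\sigma_q\le\sigma\sqrt q$. In the next two results the constants depend only on $B,m,p$.

LEMMA 2.2. *In a $(B,s)$-regular model, $\|\eta\|_{L^q}\le C\sigma_q/s$ for all $q\ge2$.*

*Proof.* For any matrix $A$, summing over its rows in $L^{q/2}$ gives

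$$\big\|\,\|A\varepsilon\|\,\big\|_{L^q}\le\sigma_q\|A\|_F. \tag{2.1}$$

The Sobolev inequality on the ball, applied to each component, gives

$$\eta^2\le C\sum_{|\nu|\le p+3}\int\big(|e^T\partial^\nu g|^2+\|(\partial^\nu T)e\|^2\big)\,d\beta .$$

By the Leibniz rule, $\partial^\nu(\Phi\Phi^+)$ has rank at most $2^{|\nu|}m$, so its Frobenius norm is at most $C$. Take $L^{q/2}$ norms and use (2.1). □

THEOREM 2.3. *There are $r,\eta_0,C>0$ such that the following hold in a $(B,s)$-regular model whenever $\eta\le\eta_0$.*

(a) *$F$ has exactly one stationary point $\hat\beta$ in the ball $\|\beta\|\le r$. It is the unique minimizer there, and $\|\hat\beta\|\le C\eta$.*

(b) *$Q$ maps this ball into itself, and*

$$\|Q(\beta)-\hat\beta\|\le\min\big\{\tfrac14,\ C(\eta+\|\beta-\hat\beta\|)\big\}\,\|\beta-\hat\beta\| .$$

(c) *$\|W(0)\|+\varpi\le C\eta$, and $\big|\varpi-\|S\|\big|\le C\eta^2$.*

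*Proof.* Dividing $y$ by $s$ does not change the iterations. After this division,

$$f=g+e-Te,\qquad F=\tfrac12\|g\|^2+e^Tg-\tfrac12\|Te\|^2+\tfrac12\|e\|^2 .$$

Let $\eta\le1$ and write $\kappa_\beta=\|\beta\|+\eta$. Then

$$\nabla F(0)=G^Te+O(\eta^2)=O(\eta),\qquad\nabla^2F=I+O(\kappa_\beta),\qquad J=G+O(\kappa_\beta).$$

Differentiating $TP=0$ shows that the $j$th column of $L$ is

$$-(\partial_jT)f=-(\partial_jT)(g-Te)-(\partial_jT)e=O(\kappa_\beta).$$

Hence $H=I+O(\kappa_\beta)$ for both algorithms, and $W=O(\kappa_\beta)$ when $\kappa_\beta$ is small.

Choose $r$ small, and then $\eta_0$ small compared with $r$. On the ball, $\nabla^2F\succeq\frac12I$ and $F(\beta)\ge F(0)-C\eta\|\beta\|+\frac14\|\beta\|^2$. The minimizer therefore has $\|\hat\beta\|\le4C\eta\le r/2$, which proves (a). Next,

$$Q(\beta)-\hat\beta=H(\beta)^{-1}\Big(H(\beta)-\int_0^1\nabla^2F\big(\hat\beta+\tau(\beta-\hat\beta)\big)\,d\tau\Big)(\beta-\hat\beta).$$

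This gives the inequality in (b), and then $\|Q(\beta)\|\le r/2+3r/8<r$. The first part of (c) follows from $W=O(\kappa_\beta)$.

For the second part, stationarity gives $\hat\beta=-G^Te+O(\eta^2)$. Write $f(\hat\beta)=e+w$, where $w=g(\hat\beta)-T(\hat\beta)e$. Then

$$w=O(\eta),\qquad e+w=\Pi e+O(\eta^2).$$

In particular $\Pi e=e+O(\eta)$, so $S=O(\eta)$. At $\hat\beta$, using $e^TTe=\|Te\|^2$,

$$(\nabla^2F-J^TJ)_{jk}=(e+w)^T\partial_j\partial_kg-w^T(\partial_j\partial_kT)e-\partial_j\partial_k\|Te\|^2 .$$

The last two terms are $O(\eta^2)$. Moving the argument of $\partial_j\partial_kg$ from $\hat\beta$ to $0$ changes the first by $O(\eta^2)$, so that term equals $S_{jk}+O(\eta^2)$. Also $L^TL=O(\eta^2)$. Thus $W(\hat\beta)$ is similar to the symmetric matrix

$$H^{-1/2}(H-\nabla^2F)H^{-1/2}=-S+O(\eta^2).\qquad\square$$

Now take the setting of [11], in which $\Phi_{ij}=\phi_j(t_i^n,\beta)$ and $\bar\alpha,\bar\beta$ are fixed. The precise assumptions used are these.

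- The $\phi_j$ and their $\beta$-derivatives up to order $p+3$ are jointly continuous for $t\in[0,1]$ and $\beta$ near $\bar\beta$.
- The empirical distributions of the $t_i^n$ converge weakly to a measure $\varrho$.
- The $m+p$ functions $\phi_j(\cdot,\bar\beta)$ and $\sum_j\bar\alpha_j\partial_k\phi_j(\cdot,\bar\beta)$ are linearly independent in $L^2(\varrho)$.

COROLLARY 2.4. *Under these assumptions the following hold.*

(a) *Let $\sigma_q$ be bounded in $n$ for some $q>2$. Then, almost surely, $\hat\beta_n$ exists for all large $n$, and $\|\hat\beta_n-\bar\beta\|$, $\|W(\bar\beta)\|$, and $\varpi_n$ are $O(n^{-\tau})$ for every $\tau<\frac12-\frac1q$. For normal errors with fixed $\sigma$ they are $O(\sqrt{\log n/n})$.*

(b) *Let the errors be independent with a fixed common law of mean zero and finite variance. Then $\sqrt n\,S$ converges in distribution to a centred, possibly degenerate, Gaussian symmetric matrix $Z$, and $\sqrt n\,\varpi_n$ converges in distribution to $\|Z\|$.*

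*Proof.* For large $n$, on a fixed neighbourhood of $\bar\beta$, the matrix $\Phi/\sqrt n$ has bounded derivatives and least singular value bounded below. So $P$ has bounded derivatives. Also $\|\bar\mu\|\le C\sqrt n$. By (1.1) and the independence assumption, the Gram matrix of the vectors $\partial_kP(\bar\beta)\bar\mu/\sqrt n$ has a positive definite limit. Changing parameters by its inverse square root makes the model $(B,\sqrt n)$-regular with $B$ fixed.

Part (a) now follows from Theorem 2.3, Lemma 2.2, Markov's inequality, and the Borel-Cantelli lemma. For normal errors take $q=2\log n$.

For (b), each $\Pi\partial_j\partial_kg(0)$ is a linear combination of the vectors $n^{-1/2}(\partial^\nu\phi_l(t_i^n,\bar\beta))_i$ with $|\nu|\le2$. The coefficients are continuous functions of the inner products of these vectors, and so converge. Hence the vectors $\Pi\partial_j\partial_kg(0)$ have entries $O(n^{-1/2})$ and convergent inner products. The Lindeberg theorem applies to $\sqrt n\,S$. Finally, $\sqrt n\,\eta^2\to0$ in probability. □

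## 3. Rate estimation for Prony models.

The next task is to find the correct scale $s$ when terms may coalesce or be very unequal in size.

Let $2p<N\le\infty$. Write $\mathcal P_N$ for the polynomials of degree less than $N$, with the Euclidean norm of the coefficients. This is also the $L^2$ norm on the unit circle with normalized measure. Let $\mathcal P_\infty$ be the Hardy space $H^2$, and put $\mathcal P_k=\{0\}$ for $k\le0$. A square summable sequence $x=(x_i)_{0\le i<N}$ acts on $\mathcal P_N$ by $x(u)=\sum x_iu_i$.

A nonzero real $a\in\mathcal P_{k+1}$ is regarded as a recurrence of *order* $k$. Its *nodes* are its $k$ roots, any deficiency in degree being counted as roots at $\infty$. Orders add under multiplication. Put

$$V_a=\{x\text{ real}:\ x(au)=0\text{ for all }u\in\mathcal P_{N-k}\}.$$

For $k\le N<\infty$ this space has dimension $k$. Its elements are combinations of the functionals $u\mapsto u^{(i)}(z)$, where $z$ is a node and $i$ is less than its multiplicity. At $z=\infty$ the reversed polynomial $z^{N-1}u(1/z)$ is differentiated at $0$. For $N=\infty$ the description is the same, except that only nodes in the open unit disc contribute. For distinct finite nodes the elements are the exponential sums $x_i=\sum_j\alpha_jz_j^i$.

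Let $\Sigma_k$ be the union of the $V_a$ of order $k$, and define

$$s(x)=\operatorname{dist}(x,\Sigma_{p-1}).$$

For a sequence $\ell$, write $\Gamma_d(\ell)=(\ell_{i+j})_{0\le i,j<d}$, and let $\theta_d(\ell)$ be its least singular value.

LEMMA 3.1. *Let $0<R<R'$. Suppose that an infinite complex sequence $\ell$ satisfies a monic recurrence of degree $d$ with roots in $|z|\le R$. Then some $\ell'$ satisfies a monic recurrence of degree $d-1$ with roots in $|z|<R'$, and*

$$|\ell_i-\ell_i'|\le C\,\theta_d(\ell)\,R'^{\,i},\qquad i\ge0,$$

*where $C=C(d,R,R')$. If $\ell$ is real, then $\ell'$ and its recurrence can be taken real.*

*Proof.* Two classical results are used. By [1], a compact Hankel matrix on $\ell^2$ has a unique best approximation in operator norm among Hankel matrices of rank at most $d-1$, and the error is its $d$th singular value. By Kronecker's theorem, the entries of a bounded Hankel matrix of rank at most $d-1$ satisfy a monic recurrence of degree $d-1$ with roots in the open unit disc.

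Rescale so that $R'=1$, which changes $\theta_d$ by a bounded factor. Then $\Gamma_\infty(\ell)=X^T\Gamma_d(\ell)X$, where column $i$ of $X$ holds the remainder of $z^i$ modulo the recurrence polynomial. Newton's interpolation formula and Cauchy's estimates show that these columns decay geometrically, uniformly in the roots. So $\|X\|\le C$, and the $d$th singular value of $\Gamma_\infty(\ell)$ is at most $C\theta_d(\ell)$. Take $\ell'$ from the best approximation. If $\ell$ is real, then uniqueness makes $\ell'$ real, and its minimal recurrence is then real too. □

Fix $a$ of order $p$ and $x\in V_a$ with $s(x)>0$. If $N=\infty$, this forces all nodes into the open disc. For $b\in\mathcal P_{p+1}$ define an operator $M_b$ on $\mathcal P_N$ and a sequence $v_b$ by

$$M_b(au)=bu\quad(u\in\mathcal P_{N-p}),\qquad M_b=0\ \text{ on }(a\mathcal P_{N-p})^\perp,\qquad v_b=M_b^Tx .$$

Both are linear in $b$. The operator $M_a$ is an orthogonal projection, and $v_a=0$. Directly from the definitions,

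$$v_b\perp V_a,\qquad M_b^TV_{a^k}\subset V_{a^{k+1}},\qquad\|b\|\le\|M_b\|\,\|a\| \tag{3.1}$$

for real $b$.

LEMMA 3.2. *There is a constant $C$ depending only on $p$ with the following properties.*

(a) *For each real $b\in\mathcal P_{p+1}$ there is a real $\lambda$ such that $s(x)\|M_{b-\lambda a}\|\le C\|v_b\|$.*

(b) *There are real $b\in\mathcal P_{p+1}$ and $u\in\mathcal P_{N-2p}$ such that*

$$0<\|a^2u\|\,\|v_b\|^2\le C\,s(x)\,|x(b^2u)| .$$

The proof is in the Appendix. Part (a) will give the upper bound for the multiplier, and part (b) the lower bound.

A *Prony model* is a separable model in which the range of $\Phi$ is $EV_a$. Here $E$ is a fixed linear map into $\mathbb R^n$, and $a$ has order $p$. One coefficient of $a$ is fixed at $1$, and the others are the nonlinear parameters. The true signal is $\bar\mu=E\bar x$ with $\bar x\in V_{\bar a}$. Assume that, for some $\kappa\ge1$,

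$$\|\bar a\|\le\kappa,\qquad\|E\|\le\kappa,\qquad\|Ex\|\ge\|x\|\ \text{ on }V_{\bar a^3},\qquad s=s(\bar x)>0. \tag{3.2}$$

From here to the end of Lemma 4.1, $M_b$ and $v_b$ are formed from $\bar a$ and $\bar x$. Unsubscripted constants depend only on $p$ and $\kappa$.

LEMMA 3.3. *A Prony model satisfying (3.2) is $(B,s)$-regular with $B=B(p,\kappa)$. There is a unit direction $t$ for which $\|\Pi\,\partial_t^2g(0)\|\ge c$.*

*Proof.* Write $a=\bar a+b$, where $b$ is zero in the fixed position. For any $\lambda$, inspection of that position and (3.1) give

$$|\lambda|\le\|b-\lambda\bar a\|\le\kappa\|M_{b-\lambda\bar a}\| .$$

So Lemma 3.2(a) yields

$$s\|M_b\|\le C\|v_b\| . \tag{3.3}$$

In particular $b\mapsto v_b$ is injective on these increments. By (3.1) and a dimension count, $V_{\bar a^2}=V_{\bar a}\oplus\{v_b\}$.

Now $\|P(0)Ev_b\|=\operatorname{dist}(Ev_b,EV_{\bar a})$ lies between $\|v_b\|$ and $\kappa\|v_b\|$. Choose linear coordinates $\beta$ for $b$ so that $\|\beta\|=\|P(0)Ev_b\|/s$. Then

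$$\|v_b\|\le s\|\beta\|\le\kappa\|v_b\|,\qquad\|M_b\|\le C\|\beta\| . \tag{3.4}$$

As $(\bar a+b)u=(I+M_b)\bar au$, we have $V_{\bar a+b}=(I+M_b^T)^{-1}V_{\bar a}$ when $\|M_b\|<1$. The algorithms depend only on $P$, so we may take $\Phi=E(I+M_b^T)^{-1}U$, where the columns of $U$ are an orthonormal basis of $V_{\bar a}$. For $\|M_b\|\le1/(4\kappa)$ this matrix has least singular value at least $2/3$. Its derivatives are bounded by (3.4), and hence so are those of $P$.

The vector $(I+M_b^T)^{-1}\bar x=\bar x-(I+M_b^T)^{-1}v_b$ belongs to $V_{\bar a+b}$. Therefore

$$g(\beta)=P(\beta)E(I+M_b^T)^{-1}v_b/s . \tag{3.5}$$

By (3.4), $g$ has bounded derivatives, however large $\|\bar\mu\|/s$ may be. Also $G\beta=P(0)Ev_b/s$, so $G^TG=I$. This proves regularity.

The null space of $\Pi$ is $EV_{\bar a^2}$. By (3.1) it contains the ranges of $\Phi$ and its first derivatives at $0$. Hence $\Pi\,\partial_tP(0)=0$ by (1.1). If $t$ is the coordinate vector of $b$, then differentiating (3.5) twice gives

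$$s\,\Pi\,\partial_t^2g(0)=-2\,\Pi EM_b^Tv_b .$$

Here $M_b^Tv_b\in V_{\bar a^3}$ and $(M_b^Tv_b)(\bar a^2u)=\bar x(b^2u)$. It follows from (3.2) that

$$s\|\Pi\,\partial_t^2g(0)\|\ge2\operatorname{dist}(M_b^Tv_b,V_{\bar a^2})\ge2|\bar x(b^2u)|/\|\bar a^2u\| .$$

Take $b,u$ from Lemma 3.2(b). Subtracting a multiple of $\bar a$ changes neither $v_b$ nor $\bar x(b^2u)$, so $b$ may be taken to be zero in the fixed position. The right side is then at least $c\|v_b\|^2/s\ge c\,s\|t\|^2/\kappa^2$. □

These estimates combine to give the order of the multiplier.

THEOREM 3.4. *Consider a Prony model satisfying (3.2), with normal errors. For $0<\delta<1$ there is $C_\delta=C(p,\kappa,\delta)$ such that, if $s\ge C_\delta\sigma$, then with probability at least $1-\delta$ the conclusions of Theorem 2.3 hold and*

$$\frac1{C_\delta}\,\frac\sigma s\le\varpi\le C_\delta\,\frac\sigma s . \tag{3.6}$$

*Proof.* By Lemmas 2.2 and 3.3, $\eta\le C\delta^{-1/2}\sigma/s$ except with probability $\delta/2$. With $t$ as in Lemma 3.3, $t^TSt$ is centred normal with standard deviation at least $c\sigma/s$. So $\|S\|\ge c\delta\sigma/(2s)$ except with probability $\delta/2$. When $s/\sigma$ is large enough, $\eta\le\eta_0$ and the remainder $C\eta^2$ in Theorem 2.3(c) is at most half this lower bound. □

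## 4. Kernel sums and exponential fitting.

Theorem 3.4 concerns the minimizer near the true parameters. The next lemma serves to identify it with the global one.

LEMMA 4.1. *Assume (3.2). There is $c>0$ with the following property. Let $a$ have order $p$, and suppose that*

$$\|Ex\|\ge\|x\|\quad\text{and}\quad|\varepsilon^TEx|\le cs\|x\|\qquad\text{on }V_{a\bar a}.$$

*If $\operatorname{dist}(y,EV_a)^2\le\|\varepsilon\|^2+c^2s^2$, then a multiple of $a$ lies in the ball of Theorem 2.3.*

*Proof.* Let $E(\bar x+v)$, with $\bar x+v\in V_a$, be the best fit from $EV_a$. Then $v\in V_{a\bar a}$ and

$$\|v\|^2\le\|Ev\|^2\le2\varepsilon^TEv+c^2s^2\le2cs\|v\|+c^2s^2 .$$

So $\|v\|\le3cs$. Write $a=\lambda\bar a+b$, with $b$ zero in the fixed position. The equation $M_a^T(\bar x+v)=0$ reads

$$v_b=-\lambda M_{\bar a}^Tv-M_b^Tv .$$

For small $c$, (3.3) gives $\|v_b\|\le2|\lambda|\|v\|$. If $\lambda=0$, then $b=0$ and $a=0$, which is excluded. Scale $a$ so that $\lambda=1$. By (3.4), $\|\beta\|\le6\kappa c$, and this is at most $r$ for small $c$. □

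Consider first a kernel $\phi(t,z)=\sum_k\phi_k(t)z^k$ satisfying the following conditions.

- For some $R_2>1$ it is continuous on $[0,1]\times\{|z|\le R_2\}$, holomorphic in $|z|<R_2$, and real for real $z$.
- The empirical distributions of the $t_i^n$ converge weakly to $\varrho$.
- The functions $\partial_z^i\phi(\cdot,z)$, for $i\ge0$ and $|z|<1$, are linearly independent in $L^2(\varrho)$.

These conditions do not involve the true parameters. When $\varrho$ has infinite support, examples are $e^{-\xi t}$, $e^{-(t-\xi)^2/w}$ with $w>0$ fixed, and $1/(1+\xi t)$. Here $\xi=\xi_0+\xi_1z$ with $\xi_0$ real and $\xi_1>0$, and $\xi_0-\xi_1>-1$ in the last case.

Fix $0<R<R_1<1$ and take $N=\infty$. Let $\mathcal A(R)$ be the set of real monic polynomials of degree $p$ with roots in $|z|\le R$. The true signal is

$$\bar\mu_i=\sum_k\chi_k\phi_k(t_i^n),\qquad\chi\in V_{\bar a},\quad\bar a\in\mathcal A(R).$$

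For distinct nodes this means $\bar\mu_i=\sum_j\bar\alpha_j\phi(t_i^n,\bar z_j)$, with moments $\chi_k=\sum_j\bar\alpha_j\bar z_j^{\,k}$. All of $\chi$, $\bar a$, and $\sigma$ may depend on $n$. Put $\theta_n=\theta_p(\chi)$.

The estimate minimizes $F$ over $\mathcal A(R_1)$, so repeated nodes and conjugate pairs are admitted. Let $\varpi_n$ be the multiplier there if the minimizer is unique and stationary, with $H$ nonsingular. Otherwise $\varpi_n$ may be given any value.

THEOREM 4.2. *Under these conditions, with normal errors,*

$$\varpi_n\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\sqrt n\,\theta_n/\sigma\to\infty .$$

*Moreover, for $0<\delta<1$ there are $n_0$ and $C_\delta$, independent of the true signal and of $\sigma$, with the following property. If $n\ge n_0$ and $\sqrt n\,\theta_n\ge C_\delta\sigma$, then with probability at least $1-\delta$ the minimizer is unique and stationary, $H$ is nonsingular there, and*

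$$\frac1{C_\delta}\,\frac{\sigma}{\sqrt n\,\theta_n}\le\varpi_n\le C_\delta\,\frac{\sigma}{\sqrt n\,\theta_n}. \tag{4.1}$$

*Proof.* The matrices $E_0=n^{-1/2}(\phi_k(t_i^n))_{i,k}$ have bounded Frobenius norm, because $|\phi_k|\le CR_2^{-k}$. Consider the unit vectors in all spaces $V_a$ of order $3p$ with nodes in $|z|\le R_1$. They form a compact subset of $\ell^2$, since they depend continuously on the recurrence and on bounded initial values. On this set $\|E_0x\|^2$ converges uniformly to $\int(\sum x_k\phi_k)^2d\varrho$, which is positive by the independence condition. Hence $\|E_0x\|\ge c_0\|x\|$ on all these spaces for $n\ge n_0$. Take

$$E=E_0/c_0,\qquad\bar x=c_0\sqrt n\,\chi .$$

The first three conditions in (3.2) then hold with a fixed $\kappa$.

Lemma 3.1, with $R'=R_1$, gives $s(\chi)\le C\theta_n$. Conversely, $\Gamma_p(x')$ is singular for every $x'\in\Sigma_{p-1}$, so $\theta_n\le\sqrt p\,s(\chi)$. Thus $s\asymp\sqrt n\,\theta_n$, and Theorem 3.4 gives (4.1) at the local minimizer $\hat a$.

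By (2.1) and Lemma 2.2, both $\|E^T\varepsilon\|/s$ and $\eta$ are small with high probability when $s/\sigma$ is large. Lemma 4.1 then places every $a\in\mathcal A(R_1)$ with $F(a)\le F(\bar a)$ in the ball of Theorem 2.3. Also $\|\hat a-\bar a\|\le C\eta$ by (3.1) and (3.4), so $\hat a\in\mathcal A(R_1)$ by continuity of roots. Hence $\hat a$ is the unique minimizer over $\mathcal A(R_1)$. This proves (4.1) and sufficiency.

For necessity we use the following claim. *Let $0<R<R'<1$ and $\tau>0$. Every real $x$ of order $d$ with nodes in $|z|\le R$ is within $C\tau$ of a real $x'$ of order $d$ with nodes in $|z|\le R'$ and $\theta_d(x')\ge\tau$. Here $C=C(d,R,R')$.*

The proof is by induction, the case $d=0$ being empty. If $\theta_d(x)\ge\tau$, take $x'=x$. Otherwise apply Lemma 3.1 with outer radius $(R+R')/2$, and then the induction hypothesis with $C_1\tau$ in place of $\tau$. This produces $x''\in V_{a''}$ of order $d-1$ with

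$$\|x-x''\|\le C(1+C_1)\tau,\qquad\theta_{d-1}(x'')\ge C_1\tau .$$

Choose $z_0\in[-R,R]$ at distance at least $R/d$ from the nodes of $a''$, and set $x'(u)=x''(u)+C_1\tau\,u(z_0)$. Then

$$\Gamma_d(x')=X^T\operatorname{diag}\big(\Gamma_{d-1}(x''),\,C_1\tau\big)X,$$

where $X$ is the map $u\mapsto(u\bmod a'',\,u(z_0))$ on $\mathcal P_d$. Its inverse is bounded in terms of $d$ and $R$. A large enough $C_1$ proves the claim.

Suppose now that $\sqrt n\,\theta_n/\sigma$ is bounded along a subsequence. Apply the claim to $\chi$, with $R<R'<R_1$ and with $\tau$ a large fixed multiple of $\sigma/\sqrt n$. The resulting $\chi'$ has $\tau\le\theta_p(\chi')\le C\sigma/\sqrt n$, and its signal $\mu'$ satisfies $\|\mu'-\bar\mu\|\le C\sigma$. By (4.1), with $R'$ in place of $R$, the event $\Omega=\{\varpi_n\ge c\}$ has probability at least $1/2$ when the mean is $\mu'$. The Cauchy-Schwarz inequality for the normal likelihood ratio gives

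$$\Pr\nolimits_{\mu'}(\Omega)^2\le\exp\big(\|\mu'-\bar\mu\|^2/\sigma^2\big)\Pr\nolimits_{\bar\mu}(\Omega). \tag{4.2}$$

So $\Pr_{\bar\mu}(\varpi_n\ge c)$ is bounded away from zero along the subsequence. □

For equally spaced exponential fitting, take $N=n$ and $E=I$. No restriction on the nodes is now needed. The model $\Sigma_p$ includes fast and slow decays, growing terms, polynomial trends, and sinusoids whose damping is estimated along with their frequency. Fix a coefficient of $a$ for which the normalized $\bar a$ has $\|\bar a\|\le3^p$. The largest coefficient of $\bar a$ always serves, and the leading one serves if all nodes have modulus at most $2$.

THEOREM 4.3. *Let $n>2p$, $\bar\mu\in\Sigma_p$, and $s=\operatorname{dist}(\bar\mu,\Sigma_{p-1})$, and let the errors be normal. For $0<\delta<1$ there are $C_\delta=C(p,\delta)$ and $c=c(p)$ such that the following hold.*

(a) *If $s\ge C_\delta\sigma$, then with probability at least $1-\delta$ the conclusions of Theorem 2.3 and the bounds (3.6) hold.*

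(b) *If $s\ge C_\delta\sigma\sqrt{\log n}$, then with probability at least $1-\delta$ the point $\hat\beta$ also gives the unique best fit in $\Sigma_p$. Both algorithms then converge to it from every recurrence whose residual sum of squares exceeds the minimum by at most $c^2s^2$.*

*Proof.* Part (a) is Theorem 3.4 with $\kappa=3^p$.

For (b), let $T_a$ be the projection onto $V_a$, where now $a$ has order $2p$ and $\|a\|=1$. Such an $a$ is a constant of modulus at least $2^{-2p}$ times $2p$ factors of the form $z-z_0$ or $1-z_0z$, with $|z_0|\le1$. By the geometric series, exact division of an element of $\mathcal P_n$ by one such factor multiplies its norm by at most $n$. Hence $\|au\|\ge(2n)^{-2p}\|u\|$ on $\mathcal P_{n-2p}$, and

$$\|T_a-T_{a'}\|\le\sup_u\frac{\|(a-a')u\|}{\|au\|}\le Cn^{2p}\|a-a'\| .$$

So these projections have an $n^{-1/2}$-net with at most $n^C$ elements. Using (2.1) with $q=2\log n$,

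$$\big\|\sup_a\|T_a\varepsilon\|\,\big\|_{L^q}\le\big(n^{C/q}\sqrt{2p}+1\big)\sigma\sqrt q\le C\sigma\sqrt{\log n}.$$

For large $C_\delta$, Markov's inequality shows that the condition on $\varepsilon$ in Lemma 4.1 holds for all recurrences of order $p$ at once, except with probability $\delta/2$. The infimum of the residual sum of squares is at most $\|\varepsilon\|^2$. Thus every recurrence within $c^2s^2$ of the infimum lies, after normalization, in the ball of Theorem 2.3. Now apply (a) with $\delta/2$. □

## 5. Discussion.

In the models of Section 4 the order of the multiplier is set by the single ratio $\sigma/s$. The norm of the signal and the conditioning of the individual parameters have no further effect on it. The ratio also has a statistical meaning. If $s/\sigma$ stays bounded, then (4.2) shows that no test can separate the signal from all signals of lower order with error probabilities tending to zero. So the multiplier is small except when the data cannot reliably show that all $p$ terms are present.

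As an example, take $p\ge2$ nodes $\bar z_j=z_0+j\Delta$ in $[-R,R]$, with amplitudes between two positive constants. Then $\Gamma_p(\chi)=V\operatorname{diag}(\bar\alpha)V^T$, where $V$ is the Vandermonde matrix of the nodes. The Lagrange polynomials have coefficient norms of order $\Delta^{1-p}$, so $\theta_n\asymp\Delta^{2p-2}$. Theorem 4.2 shows that $\varpi_n\to0$ in probability exactly when

$$n\,\Delta^{4p-4}/\sigma^2\to\infty,$$

and that $\varpi_n$ then has order $\sigma n^{-1/2}\Delta^{2-2p}$. For comparison, in the related problem with Fourier data and bounded errors, resolving the individual terms of such a cluster requires noise below the smaller order $\Delta^{2p-1}$ [2].

The order in (4.1) is the same for exponentials, rational functions, and Gaussian peaks of known width. A contrast between exponential and rational fitting is noted in [11, Section 5]. For the two algorithms considered here, the order of the local multiplier does not account for it.

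Some limits should be stated. The constants depend on $p$, and the proof of Lemma 3.2 does not make this dependence explicit. Necessity is proved for kernel sums only; for unrestricted exponentials nothing is claimed when $s<C_\delta\sigma$. Peaks with both position and width unknown are covered by Section 2 but not by Theorem 4.2. The statements about starting values refer to iteration in the recurrence coefficients. The multiplier itself is the same for iteration in the nodes whenever the fitted nodes are real and distinct.

## Appendix. Proof of Lemma 3.2.

Complex polynomials are allowed until the last step. The method is to rescale near each cluster of nodes and apply Lemma 3.1 there.

*Local coordinates.* For $|z_0|\le1$, with $|z_0|<1$ if $N=\infty$, put

$$\rho=\rho(z_0)=\tfrac14\max\{1-|z_0|,\,1/N\},\qquad\zeta=\frac{z-z_0}\rho,\qquad\tilde u(\zeta)=\rho^{1/2}u(z).$$

Three estimates are needed.

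(A1) *If $u\in\mathcal P_N$ and $|\zeta|\le2$, then $|\tilde u(\zeta)|\le\|u\|$.*

If $4\rho=1-|z_0|$, then $|z|\le1-2\rho$. Otherwise $4\rho=1/N$ and $|z|\le1+1/(2N)$. In both cases $\sum_{i<N}|z|^{2i}\le1/\rho$, and the Cauchy-Schwarz inequality applies.

(A2) *If also $\tilde u(\zeta_1)=0$ with $|\zeta_1|\le1$, then $\|u/(\zeta-\zeta_1)\|\le2\|u\|$.*

Where $|\zeta|\ge2$ the quotient is bounded by $|u|$. Where $|\zeta|\le2$ it is bounded by $\rho^{-1/2}\|u\|$, by (A1) and the maximum principle. The latter part of the unit circle has normalized measure at most $2\rho$.

(A3) *There is $k\in\mathcal P_{N-2p}$ with $\tilde k(0)=1$ and $\|\zeta^ik\|\le C(p)$ for $0\le i\le2p$.*

Write $z_0=|z_0|\omega$ with $|\omega|=1$, and set

$$D=2p+1,\qquad l=\Big\lceil\frac1{8D\rho}\Big\rceil,\qquad\psi(z)=\frac1l\sum_{i<l}(z/\omega)^i,\qquad k=\rho^{-1/2}\Big(\frac\psi{\psi(z_0)}\Big)^D .$$

If $l=1$, then $k$ is constant. If $l>1$ and $N$ is finite, then $N>2D$ and $\deg k<N/2<N-2p$. Also $\psi(z_0)\ge1-4\rho(l-1)\ge1/2$. On the unit circle, $|\psi|\le1$ and $|\zeta\psi|\le(2/l+4\rho)/\rho\le16D+4$. Hence $|\zeta^ik|\le C\rho^{-1/2}|\psi|$. Finally $\|\psi\|^2=1/l\le8D\rho$.

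For finite $N$ and $|z_0|>1$, including $z_0=\infty$, first reverse all polynomials and then use the coordinate at $1/z_0$. Reversal preserves norms, and it preserves products when each factor is reversed according to its nominal degree. It is understood in all calculations in such a coordinate.

*Clusters.* Suppose the lemma is false. Then there is a sequence of triples $(N,a,x)$ for which the least admissible constant tends to infinity. We show that a fixed constant suffices eventually along a subsequence. Constants below may depend on the subsequence, but not on the position in it.

Give the disc the metric $|dz|/\rho(z)$. For finite $N$, extend it to the sphere so that $z\mapsto1/z$ is an isometry. In each local coordinate this metric is within absolute constant factors of $|d\zeta|$ on $|\zeta|\le2$. Pass to a subsequence on which each distance between two nodes either tends to zero or stays bounded below, and on which conjugation permutes the labelled nodes in a fixed way. This partitions the nodes into clusters, labelled $J$ in this appendix, which are permuted by conjugation.

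Centre a local coordinate at one node of each cluster. For a self-conjugate cluster use instead the real part of that node, after reversal if needed. In the coordinate of $J$, the nodes in $J$ have $\zeta_j\to0$, and the others have $c\le|\zeta_j|\le\infty$. Let $d=|J|$. There is a scalar $\gamma\ne0$ such that

$$a=\gamma\,a_Jw_J,\qquad a_J=\prod_{j\in J}(\zeta-\zeta_j),\qquad w_J=\prod_{j\notin J}(1-\zeta/\zeta_j).$$

Both $a_J$ and $w_J$ have bounded coefficients in $\zeta$. Polynomials in $\zeta$ of degree less than $d$ are identified with their coefficient vectors, whose norm is written $|\cdot|$. The remainder $[\varphi]$ of a holomorphic function modulo $a_J$ satisfies $|[\varphi]|\le C\sup_{|\zeta|\le1}|\varphi|$.

There is a unique decomposition $x=\sum_Jx_J$ with $x_J(u)=\ell_J(\tilde u)$, where $\ell_J$ vanishes on multiples of $a_J$. Put $\Gamma_J=(\ell_J(\zeta^{i+j}))_{0\le i,j<d}$, so that

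$$\ell_J(\varphi_1\varphi_2)=[\varphi_1]^T\Gamma_J[\varphi_2].$$

Let $\theta$ be the smallest singular value among all the $\Gamma_J$.

Finally, let $U_J$ be the matrix of $h\mapsto[w_J^2\tilde kh]$, with $k$ from (A3). It is bounded by (A1). Its determinant $\prod_{j\in J}(w_J^2\tilde k)(\zeta_j)$ tends to $1$, so its inverse is bounded too.

*Step 1: $s(x)\le C\theta$.* Take a cluster attaining $\theta$. Apply Lemma 3.1 to the sequence $\ell_J(\zeta^i)$, with $R=1/2$ and $R'=1$, and put $x_J'(u)=\ell'(\tilde u)$. By (A1), the Taylor coefficients of $\tilde u$ are at most $2^{-i}\|u\|$. So $\|x_J-x_J'\|\le C\theta$, and $x_J'$ has at most $d-1$ nodes.

Replace $x_J$ by $x_J'$. If $J$ is self-conjugate, then $\ell_J$ is real, and so is $x_J'$. Otherwise make the conjugate replacement in the conjugate cluster as well. The result is a real sequence in $\Sigma_{p-1}$ within $C\theta$ of $x$. In particular $\theta>0$.

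*Step 2: part (a).* Subtracting principal parts gives

$$\frac ba=\lambda+\sum_J\frac{b_J}{a_J},\qquad\deg b_J<|J|,$$

with each term written in its own coordinate. Each $b_J/a_J$ is a combination of the reciprocals of the partial products of $a_J$, with coefficients at most $C|b_J|$. Repeated use of (A2) therefore gives

$$\|M_{b-\lambda a}\|\le C\max_J|b_J| . \tag{A.1}$$

For $u\in a\mathcal P_{N-p}$, the product $ub_J/a_J$ vanishes at the nodes of the other clusters with their multiplicities. Thus

$$v_b(u)=x(M_bu)=\sum_Jb_J^T\Gamma_J[\tilde u/a_J].$$

By (A1) and the maximum principle, $|[\tilde u/a_J]|\le C\|u\|$. This bounds $\|v_b\|$ above by $C\max_J|\Gamma_Jb_J|$.

For the reverse bound, fix $J$ and take $u=a_Jw_J^2kh$ with $\deg h<d$. This belongs to $a\mathcal P_{N-p}$, and $\|u\|\le C|h|$ by (A3). It vanishes to at least twice the multiplicity at every other node, including any at infinity. The other clusters therefore contribute nothing, and $v_b(u)=b_J^T\Gamma_JU_Jh$. As $U_J^{-1}$ is bounded,

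$$\|v_b\|\asymp\max_J|\Gamma_Jb_J| . \tag{A.2}$$

Combining (A.1) and (A.2) gives

$$\theta\,\|M_{b-\lambda a}\|\le C\|v_b\| . \tag{A.3}$$

For real $b$, replacing $\lambda$ by its real part does not increase the left side. With Step 1 this proves (a).

*Step 3: $\theta\le Cs(x)$.* Let $x'\in V_{a'}$, where $a'$ has order $p-1$. The two dimensional space $a'\mathcal P_2$ contains a real $b\ne0$ orthogonal to $a$, and $M_b^Tx'=0$. For real $\lambda$, (3.1) gives

$$|\lambda|\,\|a\|\le\|b-\lambda a\|\le\|M_{b-\lambda a}\|\,\|a\| .$$

Hence $\|M_b\|\le2\|M_{b-\lambda a}\|$. By (A.3),

$$\theta\|M_b\|\le C\|M_b^T(x-x')\|\le C\|M_b\|\,\|x-x'\| .$$

Cancel $\|M_b\|$ and take the infimum over $x'$.

*Step 4: part (b).* Take $J$ attaining $\theta$. The matrix $\Gamma_JU_J$ represents the symmetric bilinear form $\ell_J(h_1h_2w_J^2\tilde k)$, so $\Gamma_JU_J=U_J^T\Gamma_J$. Its least singular value $\theta'$ satisfies $\theta'\asymp\theta$. The Takagi factorization of a complex symmetric matrix supplies a unit vector $b_J$ with

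$$|b_J^T\Gamma_JU_Jb_J|=|U_J^T\Gamma_Jb_J|=\theta' .$$

Put $b=\gamma b_Jw_J$ and $u=k/\gamma^2$. Then $b/a=b_J/a_J$, so $\|v_b\|\asymp\theta'$ by (A.2). Also $0<\|a^2u\|=\|a_J^2w_J^2k\|\le C$ by (A3), and $|x(b^2u)|=\theta'$. Step 3 now gives

$$\|a^2u\|\,\|v_b\|^2\le C\theta'^2\le C\,s(x)\,|x(b^2u)| .$$

It remains to make $b$ and $u$ real. Write $b=b_1+\mathrm ib_2$ and $u=u_1+\mathrm iu_2$ in terms of real polynomials in $z$. Then $x(b^2u)$ is a fixed linear combination of the six numbers $x(b'^2u')$, where $b'\in\{b_1,b_2,b_1+b_2\}$ and $u'\in\{u_1,u_2\}$. One of these has modulus at least $c|x(b^2u)|$. For that pair, $\|v_{b'}\|\le2\|v_b\|$ and $\|a^2u'\|\le\|a^2u\|$. Neither norm vanishes, because $x(b'^2u')=v_{b'}(ab'u')\ne0$. This proves (b) along the subsequence, and gives the required contradiction. □
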